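# A SHARP ASYMPTOTIC BOUND FOR FIXED PRIORS AGAINST THE MLE OF A CONSTRAINED BINOMIAL PROPORTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binomial proportion is known to lie in a fixed interval $[a,b]$ with $0<a<b<1$, and the loss is quadratic or information-normalized. At each sample size $n$ some Bayes estimator dominates the maximum likelihood estimator (mle). We show that no single prior does so for all large $n$, and we determine the exact shortfall. For every prior not depending on $n$, the largest ratio over $[a,b]$ of the risk of the Bayes estimator to that of the mle has upper limit at least $\rho_*$. The constant $\rho_*$ is the value of a one-dimensional convex minimization, does not depend on $a$, $b$ or the choice between the two losses, and exceeds $1.08$. It is attained by the translated Beta$(\rho_*/2,\rho_*/2)$ prior. Symmetric translated Beta priors do no better when their parameter varies with $n$.

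*AMS subject classifications:* 62C10, 62C15, 62F12, 62F30.

*Keywords and phrases:* Binomial distribution, constrained parameter space, Bayes estimator, maximum likelihood estimator, translated Beta prior, Riccati inequality.

## 1. INTRODUCTION

When a parameter is known to satisfy bounds, the mle is often inadmissible, and it is natural to look for a Bayes estimator to replace it. Complete class theorems supply a suitable prior, but they may supply a different one for each sample size. A prior that expresses knowledge about the parameter should not depend on how much data will be collected. One may therefore ask how well a single prior can compete with the mle.

We study this question for a binomial proportion in $[a,b]$, with $0<a<b<1$. Such a constraint arises in Warner's [17] randomized response model. Charras and van Eeden [5] showed that the mle is inadmissible here. Marchand and MacGibbon [12] sought dominators among the Bayes rules for Beta$(\varepsilon,\varepsilon)$ priors translated to $[a,1-a]$; see also Winkler and Franklin [18]. They gave conditions for dominance when $n\le2$. They also computed the set $\mathfrak C_{a,n}$ of dominating values of $\varepsilon$ in some further cases, and often found it empty. They took this as evidence that the Beta class is too small, and proposed a fuller study of $\mathfrak C_{a,n}$ under both losses.

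For a bounded normal mean, Bayes rules were compared with the mle by Casella and Strawderman [4], Gatsonis, MacGibbon and Strawderman [7], and Marchand and Perron [13]. In the binomial case, Perron [14] gave sufficient conditions for dominating the mle on intervals about $1/2$ whose length is measured on the scale $n^{-1/2}$. Braess and Dette [3] found the asymptotic minimax risk. Hamura [8] compared truncated and untruncated Beta priors under entropy loss. These dominance results concern particular priors, or classes of priors, at a given sample size. We know of no earlier bound that separates every fixed prior from the mle by a constant factor.

To state our results, let $X\sim Bi(n,\theta)$ and $R_n(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. The mle $\delta_{mle}$ is the projection of $X/n$ on $[a,b]$. For a probability measure $G$ on $[a,b]$, let $\delta_n^G$ be the posterior mean, and put

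$$\Lambda_n(G)=\max_{a\le\theta\le b}\frac{R_n(\theta,\delta^G_n)}{R_n(\theta,\delta_{mle})}.$$

Dominance requires $\Lambda_n(G)\le1$.

The normalized loss $(d-\theta)^2/\{\theta(1-\theta)\}$ gives the same ratios of risks. Its Bayes rule for a prior $Q$ is $\delta_n^G$ with $dG\propto dQ/\{\theta(1-\theta)\}$. To treat both losses together, we fix a continuous $w>0$ on $[a,b]$ and let $B_\varepsilon$, $\varepsilon>0$, be the prior with density proportional to

$$w(\theta)\{(\theta-a)(b-\theta)\}^{\varepsilon-1}.$$

The translated Beta rules correspond to $w=1$ under quadratic loss, and to $w=1/\{\theta(1-\theta)\}$ under normalized loss.

Our main conclusion is that

$$\min_G\ \limsup_{n\to\infty}\Lambda_n(G)\;=\;\lim_{n\to\infty}\Lambda_n(B_{\rho_*/2})\;=\;\lim_{n\to\infty}\ \inf_{\varepsilon>0}\Lambda_n(B_\varepsilon)\;=\;\rho_*>1.08. \tag{1.1}$$

The minimum is over all priors on $[a,b]$, including discrete and singular ones. Thus $\mathfrak C_{a,n}$ is empty for large $n$, and enlarging the Beta class to all fixed priors gains nothing by this criterion. For comparison, every prior with a continuous positive density has $\Lambda_n\to2$.

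The lower bound comes from a statement about the whole risk function within $O(n^{-1/2})$ of an endpoint. After averaging over $n$ with weights $1/n$, the risk of any fixed prior is asymptotically at least that of a translated Beta prior, or of a degenerate limit of such priors, at all these points simultaneously.

Two ingredients have clear precedents. The limiting posterior for a density with power behaviour at the boundary was obtained in much greater generality by Bochkina and Green [2]. Telescoping the log marginal likelihood to evaluate a cumulative risk is a standard device of information theory; see Clarke and Barron [6], Barron and Hengartner [1], and Verdú [16]. Our bound at the endpoint itself is close to that work. The additional step here is to telescope at every value of the standardized observation. This gives a differential inequality for the averaged estimator, and the limiting Beta rule is its largest solution.

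Section 2 treats the limiting normal problem and defines $\rho_*$. Section 3 proves the lower bound for arbitrary priors. Section 4 establishes (1.1) and shows that its upper limit cannot be replaced by a lower limit. Section 5 discusses the results, and Section 6 contains three deferred proofs. Throughout, $C$ and $c$ are positive constants that do not depend on $n$.

## 2. THE LIMITING PROBLEM AT AN ENDPOINT

### *2.1 Power Priors for a Nonnegative Normal Mean*

Let $Y\sim N(u,1)$ with $u\ge0$. The mle $Y_+$ has risk

$$r_{mle}(u)=\Phi(u)-u\phi(u)+u^2\Phi(-u),$$

which increases strictly from $1/2$ to $1$. For $\varepsilon>0$, the generalized Bayes rule for the density $v^{\varepsilon-1}$ on $(0,\infty)$ is

$$d_\varepsilon(y)=\frac{Z_{\varepsilon+1}(y)}{Z_\varepsilon(y)},\qquad Z_\varepsilon(y)=\int_0^\infty v^{\varepsilon-1}e^{yv-v^2/2}\,dv .$$

In particular $d_1(y)=y+\phi(y)/\Phi(y)$ is the estimator of Katz [10]. Set $d_0=0$, $d_\infty=\infty$, and $r_\varepsilon(u)=E_u(d_\varepsilon(Y)-u)^2$. Thus $r_0(u)=u^2$ and $r_\infty=\infty$.

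Integration by parts gives $Z_{\varepsilon+2}=yZ_{\varepsilon+1}+\varepsilon Z_\varepsilon$. Since $Z_\varepsilon'=Z_{\varepsilon+1}$, we obtain

$$d_\varepsilon'+d_\varepsilon^2-yd_\varepsilon=\varepsilon,\qquad 0\le\varepsilon<\infty. \tag{2.1}$$

The derivative $d'_\varepsilon$ is a posterior variance and so is nonnegative. Hence (2.1) implies

$$0\le d_\varepsilon(y)\le y_++\sqrt\varepsilon. \tag{2.2}$$

For fixed $y$, $d_\varepsilon(y)$ is nondecreasing in $\varepsilon$ by monotone likelihood ratio. It is also continuous on $[0,\infty]$: at $0$ because $Z_\varepsilon\to\infty$, and at $\infty$ because $d_\varepsilon d_{\varepsilon+1}=yd_\varepsilon+\varepsilon$.

**LEMMA 2.1.** Let $0\le\varepsilon<\infty$.

**(a)** $r_\varepsilon(u)=\varepsilon+u^2-uE_ud_\varepsilon(Y)$. In particular, $r_\varepsilon(0)=\varepsilon$.

**(b)** If $p\geq0$ is nondecreasing and locally Lipschitz on $\mathbb R$, and $p'+p^2-yp\le\varepsilon$ almost everywhere, then $p\le d_\varepsilon$.

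**(c)** For each $u\ge0$, the map $\varepsilon\mapsto r_\varepsilon(u)$ is continuous and convex on $[0,\infty)$.

*Proof.* (a) By (2.1) and Stein's identity,
$$E_ud_\varepsilon^2=\varepsilon+E_u(Yd_\varepsilon-d_\varepsilon')=\varepsilon+uE_ud_\varepsilon.$$
Expanding the square in $r_\varepsilon(u)$ gives the formula.

(b) The difference $\Delta=p-d_\varepsilon$ satisfies $\Delta'+(p+d_\varepsilon-y)\Delta\le0$ almost everywhere. Therefore
$$\Delta(y)\exp\Big\{\int_0^y(p+d_\varepsilon)-\frac{y^2}2\Big\}$$
is nonincreasing. On $(-\infty,0]$ the function $\Delta$ is bounded and the exponential is at most $e^{-y^2/2}$. So the product tends to $0$ at $-\infty$, and $\Delta\le0$ everywhere.

(c) Continuity follows from (a), (2.2) and dominated convergence. By convexity of the square, $p=\lambda d_{\varepsilon_1}+(1-\lambda)d_{\varepsilon_2}$ satisfies the hypothesis of (b) with $\varepsilon=\lambda\varepsilon_1+(1-\lambda)\varepsilon_2$. Thus $d_\varepsilon(y)$ is concave in $\varepsilon$, and (a) gives the convexity of $r_\varepsilon(u)$. ∎

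### *2.2 The Constant $\rho_*$*

Define

$$\rho(\varepsilon)=\sup_{u\ge0}\frac{r_\varepsilon(u)}{r_{mle}(u)},\qquad \rho_*=\inf_{\varepsilon>0}\rho(\varepsilon). \tag{2.3}$$

By Lemma 2.1, $\rho$ is convex and lower semicontinuous, $\rho(\varepsilon)\ge2\varepsilon$, and $\rho(0)=\rho(\infty)=\infty$. Since $d_1(y)>y$, we have $r_1\le1$, and hence $\rho(1)=2$.

**THEOREM 2.2.** The function $\rho$ has a unique minimizer $\varepsilon_*$. Moreover $\rho_*=2\varepsilon_*$ and $1.08<\rho_*<2$.

*Proof.* The properties just listed show that a minimizer exists. In Section 6.1 we prove that $\rho(\varepsilon)>1.08$ for every $\varepsilon$.

Put $A(u)=1-u\phi(u)/\Phi(u)$. The function $\phi/\Phi$ is convex on $\mathbb R$ (Sampford [15]), so Lemma 2.1(a) and Jensen's inequality give $r_1\le A$. Also
$$r_{mle}(u)=\Phi(u)A(u)+\Phi(-u)u^2.$$
Let $\varepsilon,\lambda\in(0,1)$ and $\varepsilon'=(1-\lambda)\varepsilon+\lambda$.

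If $u^2\ge A(u)$, then $r_1(u)\le r_{mle}(u)$. Convexity between $\varepsilon$ and $1$ gives
$$r_{\varepsilon'}(u)\le\{(1-\lambda)\rho(\varepsilon)+\lambda\}\,r_{mle}(u).$$

If $u^2<A(u)$, then $r_{mle}(u)\ge(A(u)+u^2)/2$. Convexity between $0$ and $1$ gives
$$r_{\varepsilon'}(u)\le\varepsilon'A(u)+(1-\varepsilon')u^2\le\max(\varepsilon',\tfrac12)\,(A(u)+u^2).$$

Together these yield

$$\rho(\varepsilon')\le\max\{(1-\lambda)\rho(\varepsilon)+\lambda,\ 2\varepsilon',\ 1\}. \tag{2.4}$$

Next, $\rho(\varepsilon)$ is finite for $0<\varepsilon<1$. Indeed, $k=y-d_\varepsilon$ satisfies $k'=1-\varepsilon-kd_\varepsilon$ and $k(0)<0$, so $k\le(1-\varepsilon)/d_\varepsilon(0)$ on $[0,\infty)$. With (2.2), this shows that $d_\varepsilon-y_+$ is bounded.

Taking $\lambda$ near $1$ in (2.4) now gives $\rho_*<2$, so every minimizer lies in $(0,1)$. If a minimizer had $\rho(\varepsilon)>2\varepsilon$, then (2.4) with small $\lambda$ would give $\rho(\varepsilon')<\rho(\varepsilon)$, because $\rho(\varepsilon)>1$. Hence every minimizer equals $\rho_*/2$. ∎

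**REMARK 2.3.** A rough quadrature suggests $\varepsilon_*\approx0.55$ and $\rho_*\approx1.11$, with the supremum in (2.3) reached at $u=0$ and near $u=3.7$. These approximations are not proved and are not used below.

## 3. A LOWER BOUND FOR ARBITRARY PRIORS

We return to the binomial problem. Put $\sigma^2=a(1-a)$ and

$$t=\log\frac{\theta(1-a)}{a(1-\theta)},\qquad \kappa(t)=\log(1-a+ae^t)-at .$$

Then $t$ ranges over an interval $[0,T]$, and $\theta=a+\kappa'(t)$. We have $\kappa(0)=\kappa'(0)=0$, $\kappa''(0)=\sigma^2$, and $m\le\kappa''\le1/4$ on $[0,T]$ for some $m>0$. The likelihood is proportional to $\exp\{t(x-na)-n\kappa(t)\}$. We use this expression to define the posterior for every real $x$.

Write $x=na+\sigma\sqrt n\,y$ and $V=\sigma\sqrt n\,t$, and denote posterior expectation by $\langle\cdot\rangle$. Set

$$f_n(y)=\log\int e^{yV-n\kappa(t)}dG,\qquad p_n=\langle V\rangle=f_n',\qquad q_n=\langle V^2\rangle=p_n'+p_n^2 .$$

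The standardized Bayes rule is $D_n(y)=\sqrt n\,(\delta_n^G(x)-a)/\sigma$. Both $p_n$ and $D_n$ are nonnegative and nondecreasing.

For $u\ge0$, let $\theta_n(u)=\min(a+\sigma u/\sqrt n,\,b)$, and define the local risk

$$\mathcal R_n(u)=n\sigma^{-2}R_n(\theta_n(u),\delta_n^G).$$

For $N\ge2$, define the logarithmic average of a sequence $(c_n)$, and an exponent of $G$, by

$$\mathcal A_N[c_n]=\frac1{H_N}\sum_{n<N}\frac{c_n}n,\qquad H_N=\sum_{n<N}\frac1n,\qquad e_N(G)=\frac{-2f_N(0)}{\log N}\ \ge0 .$$

**THEOREM 3.1.** Let $G$ be any prior on $[a,b]$, and let $N_j\to\infty$ be such that $e_{N_j}(G)\to\varepsilon\in[0,\infty]$. Then

$$\liminf_{j\to\infty}\mathcal A_{N_j}[\mathcal R_n(u)]\ \ge\ r_\varepsilon(u)\qquad\text{for every }u\ge0.$$

Every sequence $N_j\to\infty$ has a subsequence of this kind, so the theorem places no condition on $G$.

*Proof.* If $a$ is not in the support of $G$, then $\delta_n^G$ stays away from $a$ and $\mathcal R_n(u)\to\infty$. Assume therefore that $a$ is in the support. Fix $L\ge1$. All error terms below are uniform in $|y|\le L$.

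*Step 1: passing from $n$ to $n+1$.* For $0<\gamma<T$, the posterior probability of $\{t>\gamma\}$ is at most

$$\frac{\exp\{2\sigma LT\sqrt n-n(\kappa(\gamma)-\kappa(\gamma/2))\}}{G(t\le\gamma/2)}, \tag{3.1}$$

which is exponentially small. Splitting at $t=\gamma$, with $\gamma$ arbitrarily small, gives

$$\langle tV\rangle=o(1+p_n),\qquad\langle tV^2\rangle=o(1+q_n). \tag{3.2}$$

Since $\kappa'(t)=\sigma^2t+O(t^2)$, it follows that

$$D_n=p_n+o(1+p_n). \tag{3.3}$$

Now $f_{n+1}(y)-f_n(y)=\log\langle e^W\rangle$, where
$$W=\sigma yt(\sqrt{n+1}-\sqrt n)-\kappa(t).$$
As $W$ is uniformly bounded, $\langle W\rangle\le\log\langle e^W\rangle\le\langle W\rangle+C\langle W^2\rangle$. Taylor expansion gives
$$2nW=yV-V^2+O(V/n+tV^2),\qquad nW^2\le C(tV+tV^2).$$
Hence, by (3.2),
$$2n(f_{n+1}-f_n)=yp_n-q_n+o(1+q_n).$$
Put $\bar p_N=\mathcal A_N[p_n]$ and $\bar q_N=\mathcal A_N[q_n]$. On averaging, the left side telescopes, and

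$$\frac{2(f_N-f_1)}{H_N}=y\bar p_N-\bar q_N+o(1+\bar q_N). \tag{3.4}$$

*Step 2: the left side of (3.4) is asymptotically free of $y$.* With $c_0=m/(4\sigma^2)$ we have $n\kappa(t)\ge2c_0V^2$. Therefore
$$\langle e^{c_0V^2}\rangle\le e^{-f_n(y)}\int e^{yV-c_0V^2}dG\le \exp\Big\{\frac{L^2}{4c_0}-f_n(y)\Big\}.$$
Jensen's inequality gives $c_0(f_n')^2<C_0-f_n$, where $C_0=1+L^2/(4c_0)$. So $\sqrt{C_0-f_n}$ is Lipschitz on $[-L,L]$, with a constant independent of $n$. Since $H_N\sim\log N$, it follows that $-2f_N(y)/H_N\to\varepsilon$ uniformly on $[-L,L]$ along $N=N_j$. This includes the case $\varepsilon=\infty$. From (3.4), along the same sequence,

$$(1+o(1))\,\bar q_N-y\bar p_N\to\varepsilon\quad\text{uniformly on }[-L,L]. \tag{3.5}$$

*Step 3: the averaged rule, for $\varepsilon<\infty$.* Fix $u$, and pass to a subsequence along which the lower limit in the theorem is a limit. Since $\bar p_N^2\le\bar q_N$, (3.5) shows that $\bar q_N$ is locally uniformly bounded. Also $0\le\bar p_N'\le\bar q_N$.

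By the Arzelà–Ascoli theorem, along a further subsequence $\bar p_N$ converges locally uniformly on $\mathbb R$ to a nonnegative, nondecreasing, locally Lipschitz function $p$. The derivatives converge weakly on bounded intervals. By (3.5), $\bar q_N\to\varepsilon+yp$ locally uniformly. Thus

$$\mathcal A_N[p_n^2]=\bar q_N-\bar p_N'\ \longrightarrow\ \varepsilon+yp-p'\quad\text{weakly on bounded intervals}. \tag{3.6}$$

But $\mathcal A_N[p_n^2]\ge\bar p_N^2$. Hence $p'+p^2-yp\le\varepsilon$ almost everywhere, and Lemma 2.1(b) gives

$$p\le d_\varepsilon. \tag{3.7}$$

*Step 4: the risk, for $\varepsilon<\infty$.* Let $Y_n=(X-na)/(\sigma\sqrt n)$. Under $\theta_n(u)$, its distribution function converges uniformly to that of $N(u,1)$. For large $n$ we have $\mathcal R_n(u)=E(D_n(Y_n)-u)^2$.

By monotonicity and (3.3), the supremum and the total variation of $(D_n-u)^2$ on $[-L,L]$ are $O(1+p_n(L)^2)$. Integrating by parts against the difference of the two distribution functions, and using (3.3) again, we get
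$$\mathcal R_n(u)\ge\int_{-L}^L(p_n(y)-u)^2\phi(y-u)\,dy-o(1+p_n(L)^2).$$
The error has average $o(1)$, because $\mathcal A_N[p_n(L)^2]\le\bar q_N(L)$ is bounded. By (3.6),
$$\lim\mathcal A_N[\mathcal R_n(u)]\ge\int_{-L}^L\big\{\varepsilon+u^2-up+\big((y-u)p-p'\big)\big\}\phi(y-u)\,dy .$$

The term $((y-u)p-p')\phi(y-u)$ is the derivative of $-p(y)\phi(y-u)$. By (2.2) and (3.7), its integral tends to $0$ as $L\to\infty$. Using (3.7) and Lemma 2.1(a), we conclude that
$$\lim\mathcal A_N[\mathcal R_n(u)]\ge\varepsilon+u^2-uE_up(Y)\ge\varepsilon+u^2-uE_ud_\varepsilon(Y)=r_\varepsilon(u).$$

*Step 5: the case $\varepsilon=\infty$.* By (3.5), $\bar q_N\to\infty$ uniformly on $[0,1]$. Since
$$\int_0^1\bar q_N\le\mathcal A_N[p_n(1)+p_n(1)^2],$$
we have $\mathcal A_N[p_n(1)^2]\to\infty$. By (3.3), the same holds for $D_n(1)^2$. Finally, for large $n$,
$$\mathcal R_n(u)\ge P(Y_n\ge1)\,(D_n(1)-u)_+^2,$$
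and $P(Y_n\ge1)$ has a positive limit. ∎

**REMARK 3.2.** The exponent measures the prior mass near $a$. Since $\kappa(t)$ is comparable to $(\theta-a)^2$,
$$c\,G([a,a+N^{-1/2}])\le e^{f_N(0)}\le G([a,a+N^{-1/2}\log N])+e^{-c\log^2N}.$$
Consequently, for finite $\varepsilon$, $e_N(G)\to\varepsilon$ if and only if $G([a,a+h])=h^{\varepsilon+o(1)}$ as $h\downarrow0$.

## 4. COMPARISONS WITH THE MLE

### *4.1 Translated Beta Priors*

We now show that the priors $B_\varepsilon$ give equality in Theorem 3.1. The estimates we need are collected in the following lemma, which is proved in Section 6.2.

**LEMMA 4.1.** Let $G=B_\varepsilon$ with $0<\varepsilon<\infty$ fixed.

**(i)** $|\delta_n^G(x)-\delta_{mle}(x)|\le C/\sqrt n$ for all $n$ and $x$.

**(ii)** If $\sqrt n\min(x_n/n-a,\ b-x_n/n)\to\infty$, then $\sqrt n\,(\delta_n^G(x_n)-x_n/n)\to0$.

**(iii)** $D_n\to d_\varepsilon$ locally uniformly.

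**THEOREM 4.2.** **(a)** For fixed $\varepsilon\in(0,\infty)$, the prior $B_\varepsilon$ satisfies $\mathcal R_n(u)\to r_\varepsilon(u)$ for all $u\ge0$, and $\Lambda_n(B_\varepsilon)\to\rho(\varepsilon)$.

**(b)** $\inf_{\varepsilon>0}\Lambda_n(B_\varepsilon)\to\rho_*$.

*Proof.* (a) Let $\theta_n\in[a,b]$ be arbitrary. By Lemma 4.1(i), the errors of both estimators, multiplied by $\sqrt n$, are at most $C+\sqrt n\,|X/n-\theta_n|$ in absolute value. They therefore have bounded fourth moments, and convergence in distribution implies convergence of the scaled risks.

Along subsequences, one of three cases occurs.

- If $\sqrt n(\theta_n-a)/\sigma\to u<\infty$, then by (iii) the two risks multiplied by $n/\sigma^2$ tend to $r_\varepsilon(u)$ and $r_{mle}(u)$.
- If $\sqrt n(b-\theta_n)$ has a finite limit, the same argument applies after the reflection $\theta\mapsto1-\theta$.
- If $\sqrt n\min(\theta_n-a,b-\theta_n)\to\infty$, then by (ii) both risks are asymptotic to $\theta_n(1-\theta_n)/n$.

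Every $u\ge0$ can occur, so $\Lambda_n(B_\varepsilon)\to\max\{\rho(\varepsilon),1\}=\rho(\varepsilon)$. The same three cases show that

$$\min_\theta R_n(\theta,\delta_{mle})\ge c/n. \tag{4.1}$$

(b) By (a) and compactness of $[0,\infty]$, it suffices to show that $\liminf\Lambda_n(B_{\varepsilon_n})\ge\rho(\varepsilon)$ along any subsequence on which $\varepsilon_n\to\varepsilon\in[0,\infty]$.

Let $D_n^\eta$ be the standardized rule for $B_\eta$. Let $\tilde D_n^\eta$ be the standardized rule for $B_\eta$ conditioned on $\theta\le(a+b)/2$. The function $(\theta-a)(b-\theta)$ increases on this half of the interval, so $\tilde D_n^\eta(y)$ is nondecreasing in $\eta$. For fixed $\eta$ it tends to $d_\eta(y)$, by (iii) and (3.1). Continuity of $d_\eta(y)$ on $[0,\infty]$ then gives $\tilde D_n^{\varepsilon_n}(y)\to d_\varepsilon(y)$.

We always have $D_n^{\eta}\ge\tilde D_n^{\eta}$. For bounded $\eta$, the mass that $B_\eta$ gives to a fixed neighbourhood of $a$ is bounded away from zero. By (3.1), the difference $D_n^\eta(y)-\tilde D_n^\eta(y)$ then tends to $0$ uniformly in $\eta$. In all cases, therefore, $D_n^{\varepsilon_n}(y)\to d_\varepsilon(y)$.

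These functions are monotone in $y$, so under $\theta_n(u)$ we have $D_n^{\varepsilon_n}(Y_n)\to d_\varepsilon(Y)$ in distribution on $[0,\infty]$. Fatou's lemma gives $\liminf\Lambda_n(B_{\varepsilon_n})\ge r_\varepsilon(u)/r_{mle}(u)$ for every $u$. ∎

**COROLLARY 4.3.** For each $a\in(0,1/2)$, and under either loss, $\mathfrak C_{a,n}$ is empty for all sufficiently large $n$. In fact, for all large $n$, every translated Beta$(\varepsilon,\varepsilon)$ rule has risk greater than $1.08$ times that of the mle at some point of $[a,1-a]$.

### *4.2 Arbitrary Priors*

**THEOREM 4.4.** Let $0<a<b<1$. Every prior $G$ on $[a,b]$ satisfies

$$\limsup_{n\to\infty}\Lambda_n(G)\ \ge\ \liminf_{N\to\infty}\mathcal A_N[\Lambda_n(G)]\ \ge\ \rho_* .$$

Both inequalities are equalities for $G=B_{\varepsilon_*}$, where $\varepsilon_*=\rho_*/2$. Any prior with $\limsup_n\Lambda_n(G)=\rho_*$ gives mass $h^{\varepsilon_*+o(1)}$ to each of $[a,a+h]$ and $[b-h,b]$ as $h\downarrow0$.

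*Proof.* The first inequality holds for any sequence. For the second, take a sequence of values of $N$ that realizes the lower limit, and then a subsequence along which $e_N(G)\to\varepsilon\in[0,\infty]$. For each $u$,
$$\Lambda_n(G)\ge\frac{\mathcal R_n(u)}{r_{mle}(u)+o(1)}.$$
By Theorem 3.1, the lower limit of $\mathcal A_N[\Lambda_n(G)]$ along this subsequence is at least $r_\varepsilon(u)/r_{mle}(u)$. Taking the supremum over $u$ gives the bound $\rho(\varepsilon)\ge\rho_*$. Attainment follows from Theorem 4.2(a).

If $\limsup_n\Lambda_n(G)=\rho_*$, the same argument shows that $\rho(\varepsilon)\le\rho_*$ for every limit point $\varepsilon$ of $e_N(G)$. By Theorem 2.2, $e_N(G)\to\varepsilon_*$. Remark 3.2 gives the claim at $a$, and reflection gives it at $b$. ∎

This completes the proof of (1.1). The obstruction comes from using one prior over many sample sizes. It can disappear along a subsequence, as the next result shows. The proof is in Section 6.3.

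**THEOREM 4.5.** Every prior on $[a,b]$ satisfies $\liminf_n\Lambda_n(G)\ge1$. The priors with $\liminf_n\Lambda_n(G)=1$ form a dense $G_\delta$ set in the weak topology.

## 5. DISCUSSION AND CONCLUSIONS

The evidence in [12] that translated Beta priors are too few to contain a dominator is confirmed by Corollary 4.3, for each fixed symmetric interval and all large $n$. Theorem 4.4 shows that any remedy valid for all large $n$ must let the prior depend on $n$. Theorem 4.2(b) shows that varying $\varepsilon$ alone is not enough.

The identity $r_\varepsilon(0)=\varepsilon$ also accounts for an observation in [12], namely that the rule with $\varepsilon=1/2$ resembles the mle more closely than the uniform Bayes rule does. This is the only value of $\varepsilon$ that matches the limiting risk of the mle at the endpoints, whereas $\varepsilon=1$ doubles it. The optimal value $\varepsilon_*>0.54$ accepts some loss at the endpoints in return for a smaller loss a few standard errors inside the interval.

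The proofs of Theorems 3.1, 4.2 and 4.4 use only the exponential form of the likelihood, smoothness of $\kappa$ with $\kappa''>0$ on $[0,T]$, the central limit theorem, and bounded fourth moments. They therefore apply under quadratic loss, with the same $\rho_*$, to the mean of any one-parameter natural exponential family restricted to a compact interval in the interior of its mean space. This includes a bounded normal mean with known variance, and a Poisson mean in $[a,b]$ with $a>0$.

We have not given an explicit sample size beyond which $\mathfrak C_{a,n}$ is empty, and we have not treated $a=0$ or $b=1$. Theorem 4.5 also leaves open whether one prior can dominate the mle exactly for infinitely many $n$.

## 6. APPENDIX

### *6.1 Proof That $\rho(\varepsilon)>1.08$*

For $\varepsilon>0.54$, this follows from $\rho(\varepsilon)\ge2\varepsilon$. For $\varepsilon\le0.54$, it suffices to prove that $r_{0.54}(4)\ge1.08$. Indeed, convexity and $r_1(4)\le1$ then give $r_\varepsilon(4)\ge1.08$, while $r_{mle}(4)<1$.

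We use the Cramér–Rao bound as a differential inequality, in the manner of Hodges and Lehmann [9]. Let $K(u)=u-E_ud_{0.54}(Y)$. By Lemma 2.1(a),

$$r_{0.54}(u)=0.54+uK\ \ge\ K^2+(1-K')^2. \tag{6.1}$$

In particular $K(0)\ge-\sqrt{0.54}>-0.749$. For $0\le u\le4$, put $z=4-u$ and

$$J(u)=10^{-3}(135+31z+9z^2-18z^3).$$

Then $J(0)=-0.749$, $J(4)=0.135$, and $J'(u)\le0.761$ on $[0,4]$. Expanding,

$$10^6\{J^2+(1-J')^2-uJ-0.54\}=1186+zS(z),$$

where

$$\begin{aligned}S(z)&=56486-112633z+74754z^2-16119z^3-324z^4+324z^5\\&=(z-\tfrac54)^2\,(324z^3+486z^2-15410.25z+35469)+118.015625z+1065.6875 .\end{aligned}$$

The cubic factor is convex for $z\ge0$. At $z=3.5$ it has value $1378.125$ and slope $-101.25$, so it is positive on $[0,4]$. Hence

$$0.54+uJ<J^2+(1-J')^2\qquad\text{on }[0,4]. \tag{6.2}$$

Suppose that $K-J$, which is positive at $0$, has a first zero in $(0,4]$. At that point, (6.1) and (6.2) give $(1-K')^2<(1-J')^2$. Since $J'<1$, this forces $K'>J'$, which is impossible at a first zero. So $K(4)>0.135$, and $r_{0.54}(4)>0.54+4(0.135)=1.08$. ∎

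### *6.2 Proof of Lemma 4.1*

In the variable $t$, the prior has density $g(t)=\tilde w(t)\{t(T-t)\}^{\varepsilon-1}$, with $\tilde w$ continuous and positive on $[0,T]$. For $s\in[0,T]$ and $0<h\le T$, the mass of $\{|t-s|\le h\}$ is comparable to $h\{h+\min(s,T-s)\}^{\varepsilon-1}$. Consequently, for all $h>0$ and $\lambda\ge1$,

$$G(|t-s|\le\lambda h)\le C\lambda^{1+\varepsilon}\,G(|t-s|\le h). \tag{6.3}$$

Let $x$ be real with $x/n\in[a,b]$, and define $s$ by $x/n=a+\kappa'(s)$. The posterior density is proportional to
$$g(t)\exp\{-n[\kappa(t)-\kappa(s)-\kappa'(s)(t-s)]\}.$$
With $\zeta=\sqrt n(t-s)$, the exponent lies between $-\zeta^2/8$ and $-m\zeta^2/2$. Bound the normalizing constant from below using $\{|\zeta|\le1\}$, and apply (6.3) to the sets $\{j\le|\zeta|<j+1\}$. This gives

$$\langle\zeta^2\rangle\le C\sum_{j\ge0}(j+1)^{3+\varepsilon}e^{-mj^2/2}<\infty, \tag{6.4}$$

uniformly in $n$ and $x$. Part (i) follows for $x/n\in[a,b]$. It extends to all $x$ because $\delta_n^G$ is nondecreasing with values in $[a,b]$.

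For (ii), pass to a subsequence along which $s=s_n$ converges to some $s_\infty$. By hypothesis, $g(s_n+\zeta/\sqrt n)/g(s_n)\to1$ locally uniformly in $\zeta$. Together with (6.4), this shows that the posterior law of $\zeta$ converges to $N(0,1/\kappa''(s_\infty))$ and that $\langle\zeta\rangle\to0$. Finally,
$$\sqrt n\,(\delta_n^G(x_n)-x_n/n)=\kappa''(s_n)\langle\zeta\rangle+O(\langle\zeta^2\rangle/\sqrt n)\to0 .$$

For (iii), the set $\{t>T/2\}$ is negligible by (3.1). On its complement, the posterior density of $V$ is proportional to
$$\tilde w(t)(T-t)^{\varepsilon-1}v^{\varepsilon-1}e^{yv-n\kappa(t)},\qquad t=v/(\sigma\sqrt n).$$
Here $n\kappa(t)\to v^2/2$ and $n\kappa(t)\ge mv^2/(2\sigma^2)$. Dominated convergence and (3.3) give $D_n(y)\to d_\varepsilon(y)$. The convergence is locally uniform because the $D_n$ are monotone and the limit is continuous. ∎

### *6.3 Proof of Theorem 4.5*

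Let $U$ be the uniform prior on $[a,b]$, and let $\|\cdot\|$ be the $L^2$ norm under the corresponding marginal law of $X$. The integrated risk of a rule $\delta$ under $U$ exceeds the Bayes risk by $\|\delta-\delta_n^U\|^2$. Lemma 4.1(i), (ii) and bounded convergence give

$$\|\delta_{mle}-\delta_n^U\|^2=o(1/n). \tag{6.5}$$

With (4.1), this shows that the integrated risk of any rule is at least $1-o(1)$ times that of the mle. Hence $\liminf_n\Lambda_n(G)\ge1$.

For the second assertion, we start from a prior that performs at least as well as the mle at sample size $n$. We then reweight it to approximate a given prior, while changing its Bayes rule only slightly.

*Step 1: a prior for sample size $n$.* Following the compromise approach of Kempthorne [11], consider the payoff
$$\int\{R_n(\theta,\delta)-R_n(\theta,\delta_{mle})\}\,dG,\qquad\delta\in[a,b]^{n+1}.$$
It is continuous, convex in $\delta$ and linear in $G$, on compact convex sets. It therefore has a saddle point $(\delta,G_n)$, whose value is at most $0$. By uniqueness of Bayes rules, $\delta=\delta_n^{G_n}$. Thus $\Lambda_n(G_n)\le1$.

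*Step 2: its posteriors are concentrated.* The risk of $\delta$ is at most $1/(4n)$. Let $x$ be an integer with $x/n\in[a,b]$. Under $\theta=x/n$, each of $\{X\ge x\}$ and $\{X\le x\}$ has probability at least $1/3$ for large $n$, uniformly in $x$, by the Berry–Esseen theorem. Since $\delta$ is monotone, $|\delta(x)-x/n|\le C/\sqrt n$. By monotonicity again, $|\delta-\delta_{mle}|\le C/\sqrt n$ at all real $x$.

Write $\langle\cdot\rangle_x$ for posterior expectation under $G_n$. Then
$$\delta'(x)=\mathrm{Cov}_x(\kappa'(t),t)\ge m\,\mathrm{Var}_x(t)=m\,\frac{d}{dx}\langle t\rangle_x .$$
So $|\langle t\rangle_{x+h}-\langle t\rangle_x|\le C/\sqrt n$ for $|h|\le\sqrt n$. With $\zeta=\sqrt n(t-\langle t\rangle_x)$, it follows that

$$\log\langle e^{\pm\zeta}\rangle_x=\int_0^{\pm\sqrt n}(\langle t\rangle_{x+h}-\langle t\rangle_x)\,dh\le C. \tag{6.6}$$

In particular, $\mathrm{Var}_x(t)\le C/n$.

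*Step 3: $G_n(I)\ge e^{-o(\sqrt n)}$ for every fixed interval $I\subset[a,b]$ of positive length.* Since $\delta$ is at least as good as the mle, $\|\delta-\delta_n^U\|\le\|\delta_{mle}-\delta_n^U\|$. By (6.5), $\|\delta-\delta_{mle}\|^2=o(1/n)$.

By Stirling's formula, each integer $x\in[na,nb]$ has marginal probability at least $c/n$ under $U$. The sum of $(\delta(x)-x/n)^2$ over these integers is therefore $o(1)$. The Cauchy–Schwarz inequality and monotonicity give

$$\int_{na}^{nb}|\delta(x)-x/n|\,dx=o(\sqrt n). \tag{6.7}$$

For $x\in[na,nb]$, define $s$ as in Section 6.2, and put
$$F(x)=\log\int\exp\{-n[\kappa(t)-\kappa(s)-\kappa'(s)(t-s)]\}\,dG_n .$$
Then $F'(x)=\langle t\rangle_x-s$. The variance bound gives $\delta(x)=a+\kappa'(\langle t\rangle_x)+O(1/n)$, so
$$|F'(x)|\le C|\delta(x)-x/n|+C/n.$$
By (6.7), the oscillation of $F$ on $[na,nb]$ is $o(\sqrt n)$.

Some interval of length $n^{-1/2}$ has $G_n$-mass at least $cn^{-1/2}$, so $\max F\ge-C\log n$. Hence $\min F\ge-o(\sqrt n)$. When $x/n$ is the midpoint of $I$, we have $e^{F(x)}\le G_n(I)+e^{-cn}$, and the claim follows.

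*Step 4: reweighting.* Let $Q$ be a finitely supported prior with masses $\pi_i$ at points $t_i$. Fix $0<\gamma\le1/4$, and put
$$\omega(t)=\sum_i\pi_i\,\frac{e^{-\gamma\sqrt n|t-t_i|}}{\int e^{-\gamma\sqrt n|t'-t_i|}\,dG_n(t')} .$$
By Step 3, the priors $\omega G_n$ converge weakly to $Q$.

The function $\log\omega$ is Lipschitz with constant $\gamma\sqrt n$. Thus $\tilde\omega=\omega/\omega(\langle t\rangle_x)$ satisfies $|\log\tilde\omega|\le\gamma|\zeta|$. By (6.6),
$$\langle(\tilde\omega-1)^2\rangle_x\le C\gamma^2,\qquad\langle\tilde\omega\rangle_x\ge c,$$
with constants independent of $\gamma$ and $x$. Replacing $G_n$ by $\omega G_n$ therefore changes the posterior mean by
$$\frac{|\mathrm{Cov}_x(\theta,\tilde\omega)|}{\langle\tilde\omega\rangle_x}\le \frac{C\gamma}{\sqrt n}.$$
By (4.1) and Minkowski's inequality, $\Lambda_n(\omega G_n)\le(1+C\gamma)^2$ for large $n$.

Each $\Lambda_n$ is weakly continuous, and the finitely supported priors are dense. Since $\gamma$ is arbitrary, the sets
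$$\bigcup_{n\ge k}\{G:\Lambda_n(G)<1+1/k\},\qquad k=1,2,\dots,$$
are open and dense in the compact metrizable space of priors. Their intersection is $\{G:\liminf_n\Lambda_n(G)\le1\}$, and it is dense by Baire's theorem. ∎
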